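\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Regroup}{\textsc{Regroup}}
\newcommand{\Slide}{\textsc{Slide}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REG}{\mathrm{REG}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\mathit{end}}

\title{Tiled QR factorization with regrouped rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a matrix of $p\times q$ tiles of order $b$, a tiled QR algorithm given by an
elimination list has a critical path of at least $22q-o(q)$ when $p$ and $q$
are proportional, and of order at least $\log p$ in all cases. We show that
both limits come from keeping the scalar rows of a tile together. We keep the
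six standard kernels, their weights and the tile columns, and allow rows to
change tiles between kernel calls. As usual, processors are unlimited and data
movement is not charged. For fixed $b\ge6$ and $\log p=o(q)$, the optimal
critical path becomes $\big(4+6(1-1/b)^{-b}+o(1)\big)q$, and the constant tends
to $4+6e\approx20.31$ for large tiles. For fixed $q$ and
$\log p\le b\le p^{o(1)}$, the optimum is of order $\log p/\log\log p$, with an
explicit constant. A single algorithm attains both, and it never calls a TS or
TT kernel. If panels may also slide across tile columns, a variant reaches
$(20b/(b-1)+o(1))q$ in the first regime, with nearly the same number of update
tasks as the TT algorithms.
\end{abstract}

\section{Introduction}

Let $A$ be a dense $m$-by-$n$ matrix with $m\ge n$. Its QR factorization, the
main step of a least squares solver, is usually computed by applying unitary
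transformations on the left until the matrix is upper triangular. Tiled
algorithms~\cite{BLKD} cut $A$ into $p\times q$ tiles of order $b$ and restrict
each transformation to one or two tile rows, so that many transformations can
run at once. The tiles of a column may be eliminated along any reduction
tree~\cite{CAQR,HQR}.

Bouwmeester, Jacquelin, Langou and Robert~\cite{BJLR} describe such an algorithm
by an elimination list, and measure its critical path with the flop counts of
six kernels, in units of $b^3/3$ flops. Building on the classical Givens
orderings~\cite{SK,MC,CMR,CR}, they obtain algorithms with critical path
$22q+o(q)$ when $p$ and $q$ are proportional. No elimination list has a better
constant, and Bouwmeester~\cite{thesis} later exhibited an exactly optimal list.
For tall and skinny matrices, every list needs a chain of at least $\log_2p$
eliminations.

These results rest on an assumption that the kernels do not require: the $b$
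scalar rows of a tile stay together forever. Yet the rows of a triangular tile
are at very different stages. The first has no zero in the panel, while the last
is one entry away from the next panel. It seems natural to collect the first
rows of many triangles into one tile, the second rows into another, and so on.
\emph{How short can the critical path be if rows may be regrouped between kernel
calls?}

We answer this question with an algorithm, \Regroup, and with lower bounds for
all algorithms built from the six kernels on fixed tile columns. \Regroup{}
repeatedly sorts the rows by their number of leading zeros, cuts them into
tiles, and triangularizes each tile. Its progress is governed by a random walk
with uniform steps. An elimination list puts a row through three update kernels
per tile column on average, which explains the constant $22=4+6\cdot3$. With
regrouping, the $3$ becomes approximately $e$, the mean number of uniform
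variables on $[0,1]$ needed for their sum to exceed $1$. The sum of $t$ such
variables stays below $1$ with probability $1/t!$, and this turns $\log_2p$ into
$\ln p/\ln\ln p$ for large tiles. Theorem~\ref{th.main} gives two-sided bounds
for all $p\ge q\ge2$. Table~\ref{tab.summary} lists three regimes where our
bounds match.

\begin{table}[htbp]
\centering
\small
\begin{tabular}{|l|c|c|}
\hline
Regime & Any elimination list & Optimum with regrouping\\ \hline
$b\ge6$ fixed, $\ln p=o(q)$ & $\ge(22-o(1))q$ & $\sim(4+6(1-1/b)^{-b})\,q$\\
$q\ge2$ fixed, $\ln p\le b\le p^{o(1)}$ & $\ge6\log_2p$ & $\sim6\ln p/\ln\ln p$\\
$q=1$, $\ln p\le b\le p^{o(1)}$ & $\ge2\log_2p$ & $\sim4\ln p/\ln\ln p$\\ \hline
\end{tabular}
\caption{Critical paths as $p\to\infty$.}
\label{tab.summary}
\end{table}

Ordering rows by their leading zeros is an old idea. The greedy Givens
scheme~\cite{MC,CMR} pairs rows with equally many zeros. Multifrontal QR codes
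sort rows into staircase form~\cite{Davis}, and the scheduler of~\cite{YDSR}
bundles whole tile rows by their leftmost nonzero tile. Our passage from kernel
times to rounds follows the relation between tiled and coarse-grain times
in~\cite{thesis}. Ballard et al.~\cite{3D} remove a logarithmic factor from the
bandwidth cost of tall-skinny QR by different means, using narrower panels and
more messages. We know of no earlier analysis of tiles that are re-formed from
scalar rows.

Our results concern critical paths and operation counts. Gathering a tile moves
$O(b^2)$ words, against $\Theta(b^3)$ flops for a full-size kernel, and this cost
is neglected here, as communication is in~\cite{BJLR}. We report no experiments.

Section~\ref{sec.model} defines the model. Section~\ref{sec.cp} analyzes
\Regroup, proves the lower bounds, and compares them with elimination lists.
Section~\ref{sec.work} counts operations and presents the variant with sliding
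panels. Section~\ref{sec.conclusion} concludes.

\section{The QR factorization with regrouped rows}
\label{sec.model}

Throughout, $b\ge2$, $p\ge q\ge1$, $m=pb$ and $n=qb$. Each row has a
\emph{level} in $\{0,\dots,n\}$, which is the number of its leading entries
recorded as zero. All levels start at $0$. They are structural, and do not
depend on the values in $A$. A row is \emph{in tile column $k$} if its level
belongs to $\{(k-1)b,\dots,kb-1\}$.

\subsection{Kernels}

An \emph{operation} acts on rows that are all in the same tile column $k$. It
has a \emph{base} $x$ with $(k-1)b\le x<kb$, and its panel consists of the
$y=kb-x$ columns $x+1,\dots,kb$. A \emph{triangle} is an ordered set of $y$ rows
whose levels are at least $x,x+1,\dots,kb-1$, respectively. There are three types
of operations.
\begin{itemize}
\item \textbf{GE} factors $s\le b$ rows of level at least $x$. Their new levels
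are $\min(x+u,kb)$ for $u=0,\dots,s-1$.
\item \textbf{TS} uses a triangle to zero out $s$ other rows of level at least
$x$, where $1\le s\le b$. The triangle gets the levels $x,\dots,kb-1$, and the
other rows get level $kb$.
\item \textbf{TT} uses a triangle to zero out a second triangle. The first gets
the levels $x,\dots,kb-1$, and the rows of the second get level $kb$.
\end{itemize}
An operation consists of one panel task and one update task for each tile column
$j>k$. The weights, taken from~\cite{BJLR}, are in Table~\ref{tab.kernels}. We
charge the full weight even when the operands are smaller than a tile, so an
algorithm cannot save time by shrinking its kernels.

\begin{table}[htbp]
\centering
\begin{tabular}{|c||c|c||c|c||c|}
\hline
Operation & Panel & Weight & Update & Weight & $d$\\ \hline
GE & GEQRT & 4 & UNMQR & 6 & 1\\
TS & TSQRT & 6 & TSMQR & 12 & 2\\
TT & TTQRT & 2 & TTMQR & 6 & 1\\ \hline
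\end{tabular}
\caption{Kernel weights. We write the weight of an update as $6d$.}
\label{tab.kernels}
\end{table}

\subsection{Operation lists}

A \emph{regrouped algorithm} is a list of operations after which each level
$0,\dots,n-1$ is held by exactly one row, and all other rows have level $n$. The
matrix is then upper triangular up to a known row permutation. As
in~\cite{BJLR}, where TT kernels only receive tiles that have been factored, the
first operation on a row in a tile column may not be a TT.

Every elimination list, implemented with TS kernels, TT kernels or both, is a
regrouped algorithm. It is the special case where each base is a multiple of $b$
and each operand is one of the $p$ original tile rows.

\subsection{Execution schemes}

A task on tile column $j$ waits for all earlier tasks on tile column $j$ that
share a row with it. An update also waits for the panel task of its operation.
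Reflectors are stored apart and create no other dependence. The \emph{critical
path} is the completion time when every task starts as early as possible.

It is easier to reason in rounds. A \emph{timetable} gives each operation $K$ an
integer round $\rho(K)$ such that, for every row of $K$,
\[ \rho(K)\ge\sigma+d(K), \]
where $\sigma$ is the round of the previous operation on that row, or $0$ if
there is none.

\begin{lemma}
\label{lem.time}
\begin{enumerate}
\item Let $q\ge2$, and let a regrouped algorithm have critical path $C$. Its
operations in tile columns $1,\dots,q-1$ have a timetable in which those of tile
column $q-1$ have round at most $(C-4(q-1))/6$.
\item If a regrouped algorithm uses only GE operations and has a timetable with
$R$ rounds, its critical path is at most $4(q-1)+6R$. It is at most $4R$ when
$q=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $K$ in tile column $k<q$, let $\fin(K)$ be the completion time of its
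update on tile column $k+1$. Let $K'$ be the previous operation on some row of
$K$. If $K'$ is in tile column $k$, then $\fin(K)\ge\fin(K')+6d(K)$. Otherwise
$K'$ is in tile column $k-1$. Then $K$ is not a TT and its panel task starts no
earlier than $\fin(K')$, so $\fin(K)\ge\fin(K')+4+6d(K)$. If there is no $K'$,
then $k=1$ and $\fin(K)\ge4+6d(K)$. Hence
$\rho(K)=\lfloor(\fin(K)-4k)/6\rfloor$ is the required timetable.

(2) For an operation of round $t$ in tile column $k$, start the panel task at
time $6(t-1)+4(k-1)$ and the updates $4$ units later. An operation of an earlier
round in the same tile column has finished its panel task and its updates by
these two times, respectively. One in an earlier tile column has finished
entirely by the first of them. The bound follows because tile column $q$ has no
updates. For $q=1$, each round can be run in $4$ units.
\end{proof}

\section{Critical paths}
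\label{sec.cp}

\subsection{Coarse-grain algorithms}

We first count rounds. For later use, we let the tile columns have any width $w$
dividing $n$, and we let a GE operation take at most $h\ge2$ rows. The model of
Section~\ref{sec.model} has $w=h=b$.

\paragraph{The $(w,h)$-walk}
For $\ell<n$, let $r(\ell)$ be the least multiple of $w$ greater than $\ell$, and
let $r(n)=n$. Set $X_0=0$ and
\[ X_{t+1}=\min\big(X_t+U_{t+1},\,r(X_t)\big), \]
where the $U_t$ are independent and uniform on $\{0,\dots,h-1\}$. The transition
operator is
\[ (Pf)(\ell)=\frac1h\sum_{u=0}^{h-1}f\big(\min(\ell+u,r(\ell))\big). \]
If $f$ is nonincreasing, then so is $Pf$, and $Pf\le f$.

The time $T_k$ at which the walk reaches $kw$ is a sum of $k$ independent copies
of $N=T_1$. We define
\[ \tau_{w,h}(k,\varepsilon)=\min\{t\in\mathbb N:\ \Pr(T_k>t)\le\varepsilon\}. \]
When $h\ge w$, counting the $t$-tuples of steps with sum less than $w$ gives
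\begin{equation}
\label{eq.law}
\Pr(N>t)=\binom{w-1+t}{t}h^{-t},\qquad \E N=(1-1/h)^{-w},
\end{equation}
and, for $0<z<h$,
\begin{equation}
\label{eq.G}
G(z)=\E z^N=1+(z-1)\sum_{t\ge0}z^t\Pr(N>t)=1+(z-1)(1-z/h)^{-w}.
\end{equation}

The next lemma says that no algorithm moves its rows faster than the walk.

\begin{lemma}
\label{lem.lower}
Consider a list of operations with a timetable. Assume either that all are GE
operations on at most $h$ rows, or that they are as in
Section~\ref{sec.model} and $(w,h)=(b,b+1)$. Let $\ell_i(t)$ be the level of row
$i$ after the operations of round at most $t$. For every nonincreasing $f$,
\[ \sum_{i=1}^m f(\ell_i(t))\ge m\,\E f(X_t). \]
\end{lemma}

\begin{proof}
We first show that the input and output levels of each operation satisfy
\begin{equation}
\label{eq.local}
\sum_{\text{out}}f\ \ge\ \sum_{\text{in}}P^df .
\end{equation}
Constants give equality, so it is enough to take $f=\one_{\{\ell<c\}}$. Since
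$P^df$ is nonincreasing, we may assume that the inputs have the lowest levels
allowed. If $c\le x$, both sides vanish. If $c>x+y$, the left side is the number
of rows, and \eqref{eq.local} is clear. So let $c=x+a$ with $1\le a\le y$.
\begin{itemize}
\item For GE, the left side is $\min(s,a)$ and the right side is
$s\min(a,h)/h$. The latter is no larger, since $s\le h$.
\item For TT, the left side is $a$. The right side is
$2\sum_{u<a}(a-u)/h=a(a+1)/h$, which is at most $a$ since $a+1\le b+1=h$.
\item For TS, the left side is $a$. The right side has at most $2b<2h$ terms,
each at most $(P^2f)(x)=a(a+1)/(2h^2)$. It is again at most $a$.
\end{itemize}
Now perform the operations of round at most $t$ in list order. Give a row the
weight $(P^{t-\sigma}f)(\ell)$, where $\ell$ is its level and $\sigma$ is the
round of its latest operation. An input of an operation of round $\rho$ has
$\sigma\le\rho-d$, so its weight is at most $(P^dP^{t-\rho}f)(\ell)$. By
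\eqref{eq.local} applied to $P^{t-\rho}f$, the total weight never decreases. It
starts at $m\,\E f(X_t)$ and ends at most at $\sum_if(\ell_i(t))$.
\end{proof}

\paragraph{\Regroup{} algorithm}
Algorithm~\ref{alg.regroup} describes one round. Its only freedom is the choice
of the offsets, which must vary. In the example of Table~\ref{tab.example}, the
offset $0$ would make no progress after round $4$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\ForEach{tile column $k$, in parallel}{
 sort the rows that are in tile column $k$ at the start of the round by
 nondecreasing level, and number their positions from $0$\;
 choose an offset $o\in\{0,\dots,h-1\}$\;
 cut the sorted list before every position congruent to $o$ modulo $h$\;
 \ForEach{group containing two rows of equal level, in parallel}{
  apply GE to the group, with its lowest level as base\;}
}
\caption{One round of \Regroup.}
\label{alg.regroup}
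\end{algorithm}

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c||rrrrr|}
\hline
Round & Offset & $\ell=0$ & $1$ & $2$ & $3$ & $4$\\ \hline
0 &   & 16 & 0 & 0 & 0 & 0\\
1 & 0 & 4 & 4 & 4 & 4 & 0\\
2 & 0 & 1 & 2 & 3 & 4 & 6\\
3 & 0 & 1 & 1 & 2 & 3 & 9\\
4 & 0 & 1 & 1 & 1 & 2 & 11\\
5 & 3 & 1 & 1 & 1 & 1 & 12\\ \hline
\end{tabular}
\caption{Number of rows at each level, for $p=4$, $q=1$ and $w=h=b=4$.}
\label{tab.example}
\end{table}

A group that mixes several levels wastes part of its kernel, and such groups
become the rule when few rows remain at each level. To deal with this we follow
only the surplus, that is, all rows but one at each level. If $a(\ell)$ rows have
level $\ell$, let
\[ \Psi(f)=\sum_{\ell<n}\max(a(\ell)-1,0)\,f(\ell), \]
and write $\Psi_t$ for its value after round $t$. With random offsets, the
surplus moves at least as fast as the walk.

\begin{lemma}
\label{lem.upper}
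In \Regroup, no level ever decreases. If the offsets are independent and uniform,
then for every nonincreasing $f\ge0$,
\[ \E\,\Psi_t(f)\le(m-1)\,\E f(X_t). \]
Moreover, the offsets can be chosen deterministically so that the factorization
is complete after $\tau_{w,h}(n/w,1/m)$ rounds.
\end{lemma}

\begin{proof}
We maintain the invariant that the occupied levels form an interval starting at
$0$. Fix a round and a nonempty tile column $k$, with sorted levels
$\lambda_0\le\dots\le\lambda_{L-1}$. Then $\lambda_0=(k-1)w$, and consecutive
levels differ by $0$ or $1$. Call a position $i\ge1$ \emph{repeated} if
$\lambda_i=\lambda_{i-1}$. Thus $\Psi(f)$ is the sum of $f(\lambda_i)$ over the
repeated positions of all tile columns.

The group with positions $j,\dots,j'-1$ outputs one row at each level of
$[\lambda_j,\lambda_j+j'-j)$, before levels are capped at $kw$. This is also true
of a group that is skipped. As $\lambda_{j+u}\le\lambda_j+u$, no level decreases.
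The output intervals of consecutive groups touch or overlap, and together they
cover $[\lambda_0,\lambda_{L-1}]$. So the invariant is preserved.

Mark some of the output rows as follows. In a group other than the last, mark
those with level in $[\lambda_j,\lambda_{j'})$. In the last group, mark those with
level less than $kw$. Over all tile columns, the marked rows have distinct
levels. Hence the new value of $\Psi(f)$ is at most the sum of $f$ over the
unmarked rows. We match these rows with distinct repeated positions.

In a group other than the last, the unmarked rows have the uncapped levels
$[\lambda_{j'},\lambda_j+j'-j)$. Their number is the number of repeated
positions in $(j,j']$. If $i$ is the $\nu$-th such position, then
$\lambda_i=\lambda_j+i-j-\nu$. Match it with the row of uncapped level
\[ \lambda_j+j'-j-\nu=\lambda_i+(j'-i). \]
Since $j'$ is the first cut at or after $i$, we have $j'-i=(o-i)\bmod h$.

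In the last group, the unmarked rows have level $kw$. There are at most
$(\lambda_j+L-j)-(\lambda_{L-1}+1)$ of them, which is the number of repeated
positions in $(j,L-1]$. Match them with such positions in any way.

Because $f$ is nonincreasing and nonnegative, we obtain
\begin{equation}
\label{eq.step}
\Psi_{t}(f)\le\sum_k\ \sum_{i\text{ repeated}}
f\Big(\min\big(\lambda_i+((o_k-i)\bmod h),\,kw\big)\Big),
\end{equation}
where $o_k$ is the offset of tile column $k$ in round $t$. The average of the
right side over the offsets is $\Psi_{t-1}(Pf)$. By induction,
$\E\Psi_t(f)\le\Psi_0(P^tf)=(m-1)\E f(X_t)$.

Finally, let $R=\tau_{w,h}(n/w,1/m)$ and $f_0=\one_{\{\ell<n\}}$. We use the
method of conditional expectations: in round $t$, choose each $o_k$ to minimize
its own sum in \eqref{eq.step} for $f=P^{R-t}f_0$. Then
$\Psi_R(f_0)\le(m-1)\Pr(X_R<n)<1$, so no level below $n$ holds two rows. Since
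$m\ge n$ and the occupied levels form an interval starting at $0$, each of these
levels holds exactly one row.
\end{proof}

The offsets depend only on the dimensions. The operation list can therefore be
computed before the matrix is known, just like an elimination list.

We also need the asymptotics of $\tau$. For $h\ge w$ and $\mu\ge0$, let
\[ c_{w,h}(\mu)=\inf_{1<z<h}\frac{\mu+\ln G(z)}{\ln z}. \]
Jensen's inequality and the limit $z\to1$ give $c_{w,h}(0)=\E N$. For $\mu>0$,
the expression tends to infinity at both ends of the interval, so the infimum is
attained and exceeds $\E N$. Markov's inequality for $z^{T_k}$ gives
\begin{equation}
\label{eq.chernoff}
\tau_{w,h}(k,\varepsilon)\le1+\frac{\ln(1/\varepsilon)+k\ln G(z)}{\ln z}
\qquad(1<z<h).
\end{equation}

\begin{lemma}
\label{lem.tail}
Fix $h\ge w$. If $k\to\infty$, $\ln(1/\varepsilon)/k\to\mu\in[0,\infty)$ and
$\ln(1-\varepsilon)=o(k)$, then $\tau_{w,h}(k,\varepsilon)/k\to c_{w,h}(\mu)$.
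\end{lemma}

\begin{proof}
The upper bound is \eqref{eq.chernoff}. For the lower bound, let
$a<c_{w,h}(\mu)$. It suffices to show that $\Pr(T_k>ak)>\varepsilon$ for large
$k$. If $\mu=0$, then $a<\E N$, so $\Pr(T_k\le ak)$ is exponentially small and
eventually less than $1-\varepsilon$. If $\mu>0$, we may assume $a>\E N$.
Cram\'er's theorem~\cite[Section~2.2]{DZ} gives $\Pr(T_k>ak)=e^{-kI+o(k)}$, where
$I=\max_{1<z<h}(a\ln z-\ln G(z))$. The maximum is attained because $a>\E N$ and
$G(z)\to\infty$ as $z\to h$. Since $a<c_{w,h}(\mu)$, we have $I<\mu$.
\end{proof}

\subsection{Tiled algorithms}

We return to the model of Section~\ref{sec.model}. Let $\OPT$ be the least
critical path of a regrouped algorithm, with all six kernels available. Let
$\REG$ be the critical path of \Regroup{} with $w=h=b$ and the deterministic
offsets of Lemma~\ref{lem.upper}. Put $e_b=(1-1/b)^{-b}$. This sequence decreases
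to $e$, and $e_6<3$.

\begin{theorem}
\label{th.main}
Consider a matrix of $p\times q$ tiles of order $b\ge2$, with $p\ge q$.
\begin{enumerate}
\item If $q\ge2$, then
\[ 4(q-1)+6\,\tau_{b,b+1}\Big(q-1,\frac{q-1}{p}\Big)\le\OPT\le\REG\le
4(q-1)+6\,\tau_{b,b}\Big(q,\frac1{pb}\Big). \]
\item If $b\ge6$ is fixed, $q\to\infty$ and $\ln p=o(q)$, then $\OPT$ and $\REG$
both equal $(4+6e_b+o(1))\,q$.
\item If $b$ is fixed, $q\to\infty$ and $(\ln p)/q\to\mu\in[0,\infty)$, then
$\OPT/q$ and $\REG/q$ lie between $4+6c_{b,b+1}(\mu)-o(1)$ and
$4+6c_{b,b}(\mu)+o(1)$. For fixed $\mu$, both $c_{b,b+1}(\mu)$ and $c_{b,b}(\mu)$
equal
\[ \inf_{z>1}\frac{\mu+\ln\big(1+(z-1)e^z\big)}{\ln z}+O(1/b). \]
\item Let $p\to\infty$ and $2\le q=o(\ln p)$. If $b$ is fixed, then $\OPT$ and
$\REG$ lie between $(6-o(1))\log_{b+1}p$ and $(6+o(1))\log_bp$. If $b\to\infty$
and $\ln b=o(\ln p)$, then both equal
\[ (6+o(1))\frac{\ln p}{\ln M},\qquad\text{where }M=\min\Big(b,\frac{\ln p}{q}\Big). \]
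\item If $q=1$, $b\to\infty$ and $\ln b=o(\ln p)$, then $\OPT$ and $\REG$ both
equal $(4+o(1))\ln p/\ln M$, where $M=\min(b,\ln p)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of (1).}
The upper bound follows from Lemmas~\ref{lem.time}(2) and~\ref{lem.upper}. For the
lower bound, take the timetable of Lemma~\ref{lem.time}(1) for an optimal
algorithm, and let $R=\lfloor(\OPT-4(q-1))/6\rfloor$. All but $(q-1)b$ rows
eventually leave tile column $q-1$, and they do so by round $R$.
Lemma~\ref{lem.lower} with $f=\one_{\{\ell<(q-1)b\}}$ gives
$m\Pr(T_{q-1}>R)\le(q-1)b$. Thus $R\ge\tau_{b,b+1}(q-1,(q-1)/p)$.

\medskip\noindent\textbf{Proof of (2).}
The upper bound follows from (1) and Lemma~\ref{lem.tail}. For the lower bound we
must replace $b+1$ by $b$. Use the $(b,b)$-walk. For $z>1$, let
$g(\ell)=\E z^{-T}$, where $T$ is the time taken to reach $n$ from $\ell$. The
function $g$ is nondecreasing, and $(Pg)(\ell)=zg(\ell)$ for $\ell<n$. We claim
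that there is $z_0>1$, depending only on $b$, such that every operation satisfies
\begin{equation}
\label{eq.g}
\sum_{\text{out}}g\le z^d\sum_{\text{in}}g\qquad(1<z<z_0).
\end{equation}
For GE this is \eqref{eq.local} with $f=-g$.

For TT and TS, we may assume that the inputs have the lowest levels allowed.
After division by $g(kb)$, both sides depend only on $b$, $y$, $s$ and $z$, so
there are finitely many inequalities to check. Each is an equality at $z=1$. By
\eqref{eq.law}, the mean time from $kb-u$ to $kb$ is $V(u)=(1-1/b)^{-u}$ for
$1\le u\le b$. Hence the derivative at $z=1$ of the right side minus the left
side is
\[ 2y-\sum_{u=1}^yV(u)\quad\text{for TT},\qquad 2(y+s)-sV(y)\quad\text{for TS}. \]
The first is positive because $V$ increases and its average over
$\{1,\dots,b\}$ is $e_b-1<2$. The second is positive because $s\le b$ and, by
convexity, $V(y)\le1+(e_b-1)y/b<1+2y/b$. This proves the claim.

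Take the timetable and the number $R$ from the proof of (1). Give a row the
weight $g(\ell)z^{-\sigma}$, where $\sigma$ is the round of its latest operation.
By \eqref{eq.g}, the total weight never increases. Some row reaches level
$(q-1)b$ by round $R$, so
\[ g((q-1)b)\,z^{-R}\le m\,g(0)=m\,G(1/z)^{q-1}g((q-1)b). \]
As $\ln m=o(q)$, we get $\liminf R/q\ge-\ln G(1/z)/\ln z$. The right side tends to
$\E N=e_b$ as $z\to1$.

\medskip\noindent\textbf{Proof of (3).}
The bounds follow from (1) and Lemma~\ref{lem.tail}, which applies because
$1-(q-1)/p\ge1/q$. Now let $h\in\{b,b+1\}$. For $2\le z<h$, \eqref{eq.G} gives
$\ln G(z)\ge z/2$, while $G(3/2)$ is bounded uniformly in $b$. So the infimum that
defines $c_{b,h}(\mu)$ can be restricted to a bounded range of $z$ that does not
depend on $b$. In that range $(1-z/h)^{-b}=e^z(1+O(1/b))$, and therefore
$\ln G(z)=(1+O(1/b))\ln(1+(z-1)e^z)$.

\medskip\noindent\textbf{Proof of (4).}
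Let $b$ be fixed. For the upper bound, use \eqref{eq.chernoff} with a fixed $z$
arbitrarily close to $b$. For the lower bound, use
$\Pr(T_{q-1}>t)\ge(b+1)^{-t}$.

Now let $b\to\infty$, so that $M\to\infty$ and $q=o(\ln p/\ln M)$. Take
$z=M/\ln M$, which is eventually at most $b/2$. For the $(b,b)$-walk,
$\ln G(z)\le\ln z+2z$, so $q\ln G(z)=o(\ln p)$. Since $\ln m\sim\ln p$,
\eqref{eq.chernoff} gives
\begin{equation}
\label{eq.tall}
\tau_{b,b}(q,1/m)\le(1+o(1))\ln p/\ln M .
\end{equation}
This estimate also holds for $q=1$.

For the $(b,b+1)$-walk and $t\ge1$, \eqref{eq.law} gives
\[ \Pr(N>t)=\prod_{i=1}^t\frac{b-1+i}{i(b+1)}\ge\min(b+1,2t)^{-t}. \]
Fix $0<\delta<1$, and let $k=q-1$ and
$t=\lfloor(1-\delta)\ln p/(k\ln M)\rfloor$. Eventually $1\le t\le(\ln p)/q$, so
$\min(b+1,2t)\le2M$ and
\[ \Pr\big(T_k\ge k(t+1)\big)\ge(2M)^{-kt}\ge p^{-1+\delta-o(1)}>k/p. \]
Hence $\tau_{b,b+1}(k,k/p)\ge k(t+1)\ge(1-\delta)\ln p/\ln M$. We conclude
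with~(1).

\medskip\noindent\textbf{Proof of (5).}
The upper bound follows from \eqref{eq.tall} and Lemmas~\ref{lem.time}(2)
and~\ref{lem.upper}. For the lower bound, let $\zeta=p^{-1/b}$ and give a row of
level $\ell$ the mass $\zeta^\ell$. Consider an operation with base $x$ on
$S\le2b$ rows. Its inputs have mass at most $S\zeta^x$, and its outputs have mass
at least $\sum_{u<S}\zeta^{x+u}$. It thus retains a fraction of its mass that is
at least
\[ \frac1{2b}\sum_{u<2b}\zeta^u\ge
\max\Big(\frac1{2b},\frac{1-p^{-2}}{2\ln p}\Big)\ge\frac1{4M}. \]
A TT operation retains at least one half. Let $\theta=(4M)^{1/4}$, so that
$\theta^2\ge2$. Multiply the mass of each row by $\theta^{\,t}$, where $t$ is the
completion time of its latest task. GE and TS last at least $4$ units, and TT
lasts $2$, so the sum of these products never decreases. It starts at $pb$. It
ends at most at $(b+m/p)\theta^{\OPT}=2b\,\theta^{\OPT}$. Therefore
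$\OPT\ge4\ln(p/2)/\ln(4M)$.
\end{proof}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The gap between $b$ and $b+1$ in (1) comes only from the TS and TT kernels.
If these are excluded, Lemma~\ref{lem.lower} applies with $h=b$. The constants
in (3), and those in (4) for fixed $b$, then coincide.
\item Part (5) does not contradict the $\log_2p$ lower bound on the number of
messages for tall-skinny QR~\cite{CAQR}. A regrouped tile may receive its rows
from many sources, although it never receives more than $b^2$ words.
\end{enumerate}

We now compare with elimination lists. We do not rely on the lower bound $22q-30$
stated in~\cite{BJLR}, since that paper reports the smaller value $826$ for
$p=q=40$. Its leading term is correct, and Lemma~\ref{lem.lower} gives a short
proof.

\begin{proposition}
\label{prop.lists}
Let $C$ be the critical path of an elimination list, with any mix of TS and TT
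kernels. Then $C\ge2\log_2p$, and $C\ge10+6\log_2p$ if $q\ge2$. If $q\to\infty$
and $(\ln p)/q\to\mu\in[0,\infty)$, then
\[ \liminf C/q\ge10+6c_{1,2}(\mu), \]
which is $22$ for $\mu=0$. For every $b\ge6$ and every $\mu\ge0$, this constant is
strictly larger than the constant $4+6c_{b,b}(\mu)$ of \Regroup.
\end{proposition}

\begin{proof}
The eliminations of the first column merge $p$ tile rows two at a time, so they
contain a chain of length at least $\log_2p$. This gives the first bound.

Let $q\ge2$. View each tile row as a single row, whose level is its number of
zero tiles. An elimination is then a GE operation with $(w,h)=(1,2)$. Define
$\fin$ as in Lemma~\ref{lem.time}. Between consecutive eliminations on a tile
row, $\fin$ grows by at least $6$. It grows by at least $\min(4+6+6,\,6+12)=16$
at the first elimination of that tile row in a column. This gives the second
bound, and shows that $\lfloor(\fin-10k)/6\rfloor$ is a timetable. As in
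Theorem~\ref{th.main}(1),
\[ C\ge10(q-1)+6\,\tau_{1,2}\big(q-1,(q-1)/p\big), \]
and Lemma~\ref{lem.tail} gives the third bound.

It remains to show that $c_{b,b}(\mu)<1+c_{1,2}(\mu)$. For $\mu=0$ this is
$e_b<3$. Let $\mu>0$. The $(1,2)$-walk has $G(z)=z/(2-z)$, so for some
$z\in(1,2)$,
\[ 1+c_{1,2}(\mu)=\frac1{\ln z}\Big(\mu+\ln\Big(1+(z-1)\frac{2+z}{2-z}\Big)\Big). \]
By \eqref{eq.G}, we only need $(1-z/b)^{-b}<(2+z)/(2-z)$. Taking logarithms, this
reads
\[ \sum_{j\ge1}\frac{z^j}{j\,b^{j-1}}<\sum_{j\ge1}\frac{z^{2j-1}}{(2j-1)4^{j-1}}. \]
It holds term by term, strictly for $j\ge2$, because $z>1$ and
$j\,6^{j-1}\ge(2j-1)4^{j-1}$.
\end{proof}

For the tile size $b=200$ used in~\cite{BJLR}, the constant $4+6e_b$ is about
$20.35$. As a finite example, take $b=200$, $p=2^{20}$ and $q=2$. The coefficient
of $z^{17}$ in $(G(z)^2-1)/(z-1)$ is
\[ \Pr(T_2>17)\le\binom{415}{16}200^{-16}<4.3\cdot10^{-9}<1/m. \]
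Hence $\REG\le106$, whereas every elimination list needs at least $130$.

\section{Operation counts}
\label{sec.work}

All elimination lists perform $2mn^2-\frac23n^3$ flops to leading order, and the
TT algorithms use $pq^2-q^3/3+O(pq)$ update tasks. We now check that the shorter
critical path requires little extra arithmetic when $\ln p=o(q)$.

The panels of \Regroup{} are often narrower than a tile, so one might also
suspect that its gain is only an effect of finer tasks. The following variant
shows that regrouping helps with full-size tasks too. Let \Slide{} be
Algorithm~\ref{alg.regroup} with $(w,h)=(n,b)$, so that all nonzero rows are
sorted together. A group with base $x$ is factored by one GEQRT on columns
$x+1,\dots,\min(x+b,n)$. The remaining columns are updated by UNMQR, in blocks of
$b$. A round takes at most $10$ units. \Slide{} does not respect the tile
columns, so the lower bounds of Theorem~\ref{th.main} do not apply to it.

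\begin{proposition}
\label{prop.work}
Let $b$ be fixed, $q\to\infty$ and $\ln p=o(q)$. With independent uniform offsets,
the following holds with probability $1-o(1)$.
\begin{enumerate}
\item The critical path is at most $(4+6e_b+o(1))q$ for \Regroup, and at most
$\big(\frac{20b}{b-1}+o(1)\big)q$ for \Slide.
\item Each algorithm performs at most $(1+2/b+o(1))(2mn^2-\frac23n^3)$ flops,
counting $4s$ flops per column for a reflector of length $s$.
\item \Slide{} uses at most $\big(\frac b{b-1}+o(1)\big)(pq^2-q^3/3)$ update
tasks.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v$ be the mean speed of the walk: $v=b/e_b$ for \Regroup{} and $v=(b-1)/2$
for \Slide. Fix $0<\delta<1$. Apply Chernoff bounds to the sums $T_k$ in the first
case and to the sums $U_1+\dots+U_t$ in the second. Except with probability
$e^{-\Omega(q)}$, the walk reaches $n$ within $n/v+\delta q\le5q$ steps, and
$|X_t-\min(vt,n)|\le\delta q$ for all $t\le5q$. Since $m=e^{o(q)}$,
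Lemma~\ref{lem.upper} shows that the algorithm ends within $n/v+\delta q$ rounds
with probability $1-o(1)$. This gives (1).

For large $q$ and $t\le5q$, Lemma~\ref{lem.lower} with
$f=-\one_{\{\ell>vt+\delta q\}}$ shows that no row has level above $vt+\delta q$
after round $t$. By Lemma~\ref{lem.upper} and a union bound over $t$, with
probability $1-o(1)$ no level below $\min(vt,n)-\delta q$ holds two rows after
round $t$. So the groups that are factored in any one round lie in a window of
$O(\delta q+1)$ levels.

Call such a group \emph{regular} if it has $b$ rows, all of the same level. At
most two groups per tile column have fewer than $b$ rows. For each $\ell$, at most
one group contains both levels $\ell$ and $\ell+1$. Thus there are
$O(\delta q^2+q)$ irregular groups in total, and each costs $O(q)$ flops and
tasks. As $\delta$ is arbitrary, they contribute $o(pq^2)$.

All zeros produced by a regular group are new. Levels never decrease, so column
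$c$ receives exactly $m-c$ new zeros during the whole run. The reflectors of a
regular group have lengths $s=b,b-1,\dots$, all at least $2$, and each creates
$s-1$ zeros. The average of $s-1$ over a group is at least $b/2$. Regular groups
therefore perform at most
\[ (1+2/b)\sum_{c=1}^n4(m-c)(n-c)+O(mn) \]
flops, which gives (2).

In \Slide, a regular group that has update tasks creates $b(b-1)/2$ zeros. If one
of them is in column $c$, the group has at most $(n-c)/b+1$ update tasks. The
total for regular groups is at most
\[ \frac2{b(b-1)}\sum_{c=1}^n(m-c)\Big(\frac{n-c}b+1\Big)
=\frac b{b-1}\Big(pq^2-\frac{q^3}3\Big)+O(pq). \qedhere \]
\end{proof}

For $b\ge12$, \Slide{} thus has an asymptotically shorter critical path than every
elimination list in this regime. Each of its update tasks writes one tile, whereas
about half of the update tasks of a TT algorithm write two. Its number of rounds,
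$(2+o(1))n/(b-1)$, is asymptotically optimal for GE operations on at most $b$
rows. Indeed some row must reach level $n-1$, so Lemma~\ref{lem.lower} requires
$m\Pr(X_t\ge n-1)\ge1$. For $b=2$ we recover the classical $2n$ steps of the
Givens orderings~\cite{CMR}.

\section{Conclusion}
\label{sec.conclusion}

The constant $22$ and the depth $\log_2p$ are limits of elimination lists, and
the same kernels can do better once scalar rows may change tiles. With fixed tile
columns, the optimal constant is $4+6e_b$ for fixed $b\ge6$ and $\ln p=o(q)$. For
fixed $q$ and $\ln p\le b\le p^{o(1)}$, the optimum is of order $\ln p/\ln\ln p$.
In both regimes the TS and TT kernels bring no first-order gain.

Several questions remain. The gains are asymptotic and the cost of gathering rows
is not modeled, so only an implementation can tell from what size regrouping pays.
We do not know the optimal constant when panels may both slide and be truncated.
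Finally, a distributed version would have to limit the number of tiles from which
a new tile draws its rows, and the best critical path under such a limit is open.

\end{document}
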